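\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\WC}{W_{\mathcal{C}}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Validation Bounds for the Class-Wise Wasserstein Distance\\ without Cross-Lipschitzness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The data valuation method \textsc{Lava} scores a training set by its class-wise Wasserstein distance to a validation set. Its main theorem bounds the validation loss by the training loss, a multiple of this distance, and an additive error, under a cross-Lipschitz assumption on the two labeling functions. We show that the bound can fail under the form of the assumption used in its proof, and we determine what the distance does guarantee.

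We obtain three results. \textbf{(1)} We prove a bound with no regularity assumption on the labels, for any number of classes. One correction term accounts for misnamed classes and is removed by renaming them. The remaining error depends only on the validation set. \textbf{(2)} For every validation set, we find the exact label weight from which on this error can be dropped, and the exact best constant in front of the distance for all such weights. Both are given by Wasserstein median problems. \textbf{(3)} We prove a converse, again with the exact constant for every validation set. For bounded validation sets with distinct classes, and training sets with correctly named classes, the distance is therefore equivalent to the worst-case gap between validation and training loss.
\end{abstract}

\section{Introduction}

Data often has to be priced or selected before a learning algorithm is chosen. \citet{just2023} proposed to do this with the class-wise Wasserstein distance $\WC$ of \citet{alvarez2020}. Its ground cost is the distance between two features plus $c$ times the Wasserstein distance between their classes. The justification is their Theorem~1. For an $\eps$-Lipschitz model, a $k$-Lipschitz loss, and labels and predictions bounded by $M$, its precise form is
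\begin{equation}\label{eq:lava}
R_v\le R_t+k\eps\,\WC(\mu_t,\mu_v)+2kM\delta .
\end{equation}
Here $R_t$ and $R_v$ are the training and validation losses, and $\delta$ is the probability that a cross-Lipschitz condition between the two labeling functions fails.

The error $\delta$ changes with the training set, so \eqref{eq:lava} does not say that the closer of two training sets has the better guarantee. The inequality also leaves open whether the factor $k\eps$ is right, which weights $c$ are adequate, and whether a large distance means anything. We address these questions as follows.

\textbf{A bound without cross-Lipschitzness.} We replace $2kM\delta$ by $k\Lambda+k\alpha$. The term $\Lambda$ is the same for all training sets. The term $\alpha$ is read off the transport plan. It is zero when each training class sends at least as much mass to the validation class of the same name as to any other single class. Some such term is unavoidable, since $\WC$ does not change when the training classes are renamed.

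\textbf{Exact threshold and exact constant.} Each validation set has a critical value $\lambda^*$. The inequality $R_v\le R_t+k\eps\WC$, with no error term, holds for all training sets with $\alpha=0$ if and only if $c\eps\ge\lambda^*$. In this range we determine the best constant that can replace $\eps$. It is at most $(\eps+\lambda^*)/(1+c)$, which is strictly less than $\eps$ above the threshold.

\textbf{An exact converse.} We determine the best constant with which the worst-case gap $R_v-R_t$ controls $\WC$. The two directions together give an explicit label weight for which $\WC$ distorts this gap the least. The choice is optimal for two classes and within a factor of two of optimal in general.

\section{Bounding Validation Loss via Optimal Transport}

\subsection{The Class-Wise Distance and the Worst-Case Gap}

\textbf{Background.} Let $(\X,\dist)$ be a complete separable metric space. All measures have finite first moments, and $W$ denotes the $1$-Wasserstein distance on $\X$. The labels are $[V]=\{1,\dots,V\}$ with $V\ge2$. We write the training and validation distributions as
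\[
\mu_t=\sum_i p_i\,P_i\otimes\delta_i,\qquad \mu_v=\sum_j q_j\,Q_j\otimes\delta_j,
\]
where $P_i,Q_j$ are the class-conditional feature distributions and all $q_j>0$. Terms with $p_i=0$ are omitted. Finite datasets and labeling functions are special cases.

\textbf{The distance.} For a coupling $\pi$ of $\mu_t$ and $\mu_v$, let $\gamma_{ij}=\pi(y_t=i,\,y_v=j)$ and
\[
A(\pi)=\int \dist(x_t,x_v)\,d\pi,\qquad B(\pi)=\sum_{i,j}\gamma_{ij}W(P_i,Q_j).
\]
For a label weight $c>0$, the class-wise distance is $\WC=\WC(\mu_t,\mu_v)=\min_\pi\,[A(\pi)+cB(\pi)]$. A minimizer is called an \emph{optimal plan}. The \emph{misalignment} of a coupling is
\[
\alpha(\pi)=\sum_i\Big(\max_j\gamma_{ij}-\gamma_{ii}\Big).
\]
We call $\mu_t$ \emph{aligned} if some optimal plan has $\alpha=0$. Such a plan may still pair up to a fraction $1-1/V$ of the mass with a different label.

\textbf{The gap.} Fix $k,\eps>0$. A pair $(\mL,f)$ is \emph{admissible} if $f$ is an $\eps$-Lipschitz map from $\X$ to some metric space $(\mathcal O,\dist_{\mathcal O})$, and $\mL:[V]\times\mathcal O\to\R_{\ge0}$ satisfies
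\[
|\mL(y,u)-\mL(y',u')|\le k\big(\one[y\ne y']+\dist_{\mathcal O}(u,u')\big).
\]
The setting of \eqref{eq:lava} is $V=2$ and $\mathcal O=[0,1]$. Let $R_t$ and $R_v$ be the means of $\mL(y,f(x))$ under $\mu_t$ and $\mu_v$. When the learner is unknown, the quantity to control is the \emph{worst-case gap}
\[
G(\mu_t)=\sup_{(\mL,f)\text{ admissible}}\ (R_v-R_t)/k .
\]

\subsection{Cross-Lipschitzness Does Not Control the Gap}

In this subsection the labels are $0$ and $1$, given by labeling functions $f_t$ and $f_v$. \citet{just2023} take the matrix $\gamma$ of an optimal plan, set $\widetilde\pi=\sum_{i,j}\gamma_{ij}P_i\otimes Q_j$, and assume for some $0<\lambda\le c\eps$ that
\begin{equation}\label{eq:cross}
\widetilde\pi\big(|f_t(x_t)-f_v(x_v)|>\lambda\,\dist(x_t,x_v)\big)\le\delta .
\end{equation}
Their proof and discussion use one fixed $\lambda$, although their definition is worded with a quantifier over all $\lambda>0$. We treat both readings.

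\begin{proposition}\label{prop:old}
\textup{(a)} Assumption \eqref{eq:cross} with a fixed $\lambda\le c\eps$ does not imply \eqref{eq:lava}, even for aligned finite datasets on the line and the absolute loss.

\textup{(b)} Let $0<\lambda\le c\eps$. Suppose that \eqref{eq:cross} holds with $\delta=0$, or holds with every positive number in place of $\lambda$, or holds after each $P_i\otimes Q_j$ in $\widetilde\pi$ is replaced by an optimal coupling of $P_i$ and $Q_j$. Then
$G(\mu_t)\le\frac{\eps+\lambda}{1+c}\,\WC+\delta$.
\end{proposition}

The faulty step in the proof of \eqref{eq:lava} applies Kantorovich--Rubinstein duality to truncated labeling functions that depend on the pair $(x_t,x_v)$, whereas duality needs functions of one variable. Part (b) recovers \eqref{eq:lava} with better constants, but its error still depends on the training set. We now drop the assumption altogether.

\subsection{Above a Critical Label Weight, No Error Term Is Needed}

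For a nonempty $T\subseteq[V]$ and a probability measure $P$ on $\X$, put
\[
Q_T=\frac1{|T|}\sum_{j\in T}Q_j,\qquad a(T,P)=|T|\,W(P,Q_T),\qquad b(T,P)=\sum_{j\in T}W(P,Q_j).
\]
Then $m(T)=\inf_P b(T,P)$ is the cost of a Wasserstein median of the classes in $T$. Let $s=\min_{i\ne j}W(Q_i,Q_j)$ be the class separation. Define
\begin{align}
\lambda^*&=\max_{|T|\ge2}\ \frac{|T|-1}{m(T)},\qquad\qquad
\kappa=\sup_{|T|\ge2,\;P}\ \frac{|T|-1+\eps\,a(T,P)}{a(T,P)+c\,b(T,P)},\label{eq:kappa}\\
\Lambda(\lambda)&=\max\Big\{\sum_{T\ne\emptyset}z_T\big(|T|-1-\lambda\,m(T)\big)\;:\;z\ge0,\ \sum_{T\ni j}z_T=q_j\text{ for all }j\Big\}.\label{eq:Lambda}
\end{align}
If $s=0$, then $\lambda^*=\infty$ and $\kappa$ is not used. None of these quantities involves the training data. Finally, let $K^*$ be the least $K$ such that $G(\mu_t)\le K\,\WC$ for all aligned $\mu_t$.

\begin{theorem}\label{thm:main}
Fix any validation distribution $\mu_v$ and any $c,\eps>0$.
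\begin{enumerate}
\item[(a)] For every training distribution, every optimal plan $\pi^*$ and every admissible pair,
\begin{equation}\label{eq:main-a}
R_v\le R_t+k\eps\,\WC+k\,\Lambda(c\eps)+k\,\alpha(\pi^*).
\end{equation}
Moreover, $\Lambda(c\eps)=0$ if and only if $c\eps\ge\lambda^*$.
\item[(b)] If $c\eps\ge\lambda^*$, then, in the same generality,
\begin{equation}\label{eq:main-b}
R_v\le R_t+k\kappa\,\WC+k\,\alpha(\pi^*),\qquad\text{and}\qquad\kappa\le\frac{\eps+\lambda^*}{1+c}\le\eps .
\end{equation}
The constant is the best possible for this $\mu_v$, that is, $K^*=\kappa$.
\item[(c)] If $c\eps<\lambda^*$, then some aligned training distribution and some admissible pair satisfy $R_v>R_t+k\eps\,\WC$.
\end{enumerate}
\end{theorem}

All proofs are in Appendix~\ref{app}. The idea is that a training class can be close to any one validation class for free, but must pay $m(T)$ to be close to all classes in $T$ at once. We cut each row of $\gamma$ into level sets. This expresses both $B$ and the mismatched mass, apart from $\alpha$, as sums over such sets $T$. Optimality of the plan bounds $A$ by the corresponding sum. Conversely, every pair $(T,P)$ is realized by an aligned training distribution for which $G$ and $\WC$ can be computed exactly.

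The optimality statements need only real-valued models. These take values in $[0,1]$ whenever $\eps\operatorname{diam}(\X)\le1$. For two classes, part (c) holds with a constant model and the absolute loss.

\textbf{Explicit constants.} Up to a factor $\theta=2-2/V$, the median problems can be replaced by the separation $s$. Let
\[
\Phi(\lambda)=\max\Big\{\frac{\lambda}{c},\ \frac{\eps+\lambda}{1+c}\Big\}.
\]

\begin{corollary}\label{cor:explicit}
If $s>0$, then for all $c,\eps>0$,
\[
1/s\le\lambda^*\le\theta/s\qquad\text{and}\qquad\Phi(1/s)\le\kappa\le K^*\le\Phi(\lambda^*)\le\theta\,\Phi(1/s).
\]
For $V=2$ this gives $\lambda^*=1/s$ and $K^*=\Phi(1/s)$ at every weight. In that case $\Lambda(\lambda)=\min(q_1,q_2)(1-\lambda s)_+$, and $\Lambda(c\eps)$ equals the maximum of $G(\mu_t)-\eps\WC$ over aligned $\mu_t$.
\end{corollary}

\textbf{Size of the error term.} Below the threshold, $\Lambda$ is small whenever the validation set alone can be fitted by a Lipschitz classifier.

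\begin{proposition}\label{prop:oracle}
If $g_1,\dots,g_V:\X\to[0,1]$ are $\lambda$-Lipschitz and sum to one, then $\Lambda(\lambda)\le\mathbb E_{\mu_v}[1-g_y(x)]$.
\end{proposition}

In particular, if an $\eps$-Lipschitz classifier of this kind fits the validation labels exactly, then \eqref{eq:main-b} holds for every $c\ge1$.

\textbf{Removing the misalignment.} The definition of $\WC$ allows the training labels to range over any finite set $I$. For $\sigma:I\to[V]$, let $R_t^\sigma$ be the mean of $\mL(\sigma(y),f(x))$ under $\mu_t$.

\begin{corollary}\label{cor:rename}
For any training distribution, take an optimal plan and choose $\sigma(i)\in\arg\max_j\gamma_{ij}$. Then every admissible pair satisfies
\[
R_v\le R_t^\sigma+k\eps\,\WC+k\Lambda(c\eps),\qquad\text{and}\qquad R_v\le R_t^\sigma+k\kappa\,\WC\quad\text{if }c\eps\ge\lambda^* .
\]
No other choice of $\sigma$ improves the constant or the threshold. Indeed, if $s>0$ and $0\le K<\kappa$, there is a training distribution for which every map $\sigma$ has an admissible pair with $R_v>R_t^\sigma+kK\WC$, and $\kappa>\eps$ when $c\eps<\lambda^*$.
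\end{corollary}

The map $\sigma$ is computed before any model is trained. Thus, for $c\eps\ge\lambda^*$, the distance alone certifies the gap of every training set, however corrupted, once its classes are named as the plan suggests.

\section{Comparing Training Sets by Their Distance}

An upper bound explains why close training sets are safe. To discard distant ones, we also need to know that they can do harm.

\subsection{A Larger Distance Forces a Larger Worst-Case Gap}

Let $r_j(x)=\int\dist(x,x')\,dQ_j(x')$, and define
\[
\Delta=\max_{i\ne j}\ \sup_{x\in\operatorname{supp}Q_j}\big[W(Q_i,Q_j)+r_i(x)+r_j(x)\big],\qquad
C^*=\max\Big\{\frac{1+c}{\eps},\ c\Delta\Big\}.
\]
The number $\Delta$ is at most three times the diameter of the validation features.

\begin{theorem}\label{thm:converse}
If $\Delta<\infty$, every training distribution on $\X\times[V]$ satisfies
\[
\WC(\mu_t,\mu_v)\le C^*\,G(\mu_t).
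\]
For every $\mu_v$ with $s>0$, whether or not $\Delta$ is finite, no constant smaller than $C^*$ is valid for all aligned training distributions.
\end{theorem}

The two terms of $C^*$ correspond to two kinds of corruption. Moving a small amount of mass in feature space gives the ratio $(1+c)/\eps$. Changing the label of a small amount of mass near $x$ from $j$ to $i$ is charged three times: for the change in class proportions, for the change of class $i$, and for the change of class $j$. These are the three summands in $\Delta$.

\subsection{Choosing the Label Weight}

Assume $s>0$ and $\Delta<\infty$. On aligned training distributions we have
\[
\WC/C^*\le G\le K^*\WC ,
\]
and neither constant can be improved. We call $K^*C^*$ the \emph{distortion}. Among finitely many aligned candidates, the one with the least $\WC$ has a worst-case gap within this factor of the least gap.

\begin{corollary}\label{cor:weight}
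Let $\Psi=\max\{1+1/(\eps s),\ \Delta/s\}$. The distortion is at least $\Psi$ for every $c>0$, and at most $(2-2/V)\Psi$ for $c=1/(\eps s)$.
\end{corollary}

\section{Examples}

\textbf{Mislabeled Data.} Let $V=2$, $s>0$ and $q_1\le q_2$. Starting from $\mu_v$, give label $1$ to a random part of class $2$ of mass $q_1$. This is Lemma~\ref{lem:extremal} with $P=Q_{\{1,2\}}$. It gives $G=q_1$ and $\WC=cq_1s$, so $G/\WC=1/(cs)$. Random label noise is therefore a worst case when $c\eps\le1/s$.

\textbf{Unbalanced Data.} In the same setting, keep both class-conditional distributions and double the mass of class $1$. This is Lemma~\ref{lem:extremal} with $P=Q_1$. It gives $G=q_1(1+\eps s)$ and $\WC=(1+c)q_1s$. Class imbalance is therefore a worst case when $c\eps\ge1/s$.

\textbf{Many Classes.} Let $Q_j$ be the point mass at the $j$th unit vector of $\X=(\R^V,\ell^1)$. Then $s=2$, and the point mass at the origin shows $m([V])\le V$. Hence $\lambda^*=\theta/s$. If $\X$ consists of the unit vectors only, then $b(T,P)\ge2(|T|-1)$ for every $P$, and $\lambda^*=1/s$. So both bounds on $\lambda^*$ in Corollary~\ref{cor:explicit} are attained, and pairwise class distances do not determine the threshold.

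\section{Related Work}

The class-wise distance is due to \citet{alvarez2020}, and the closest result to ours is Theorem~1 of \citet{just2023}. \citet{kessler2025} rely on that theorem for their batched method and correct a different theorem of the same paper, on entropic gradients. \citet{liu2026} state a bound of the form \eqref{eq:lava} for an unbalanced version on time series. They assume cross-Lipschitzness along their own optimal coupling and keep the error $2kM\delta$. \citet{zhu2025} bound the gap by kernel discrepancies instead, and \citet{mai2026} analyze the class-wise label cost under complementary labels. We know of no earlier threshold, optimal constant or converse for the validation bound in terms of $\WC$.

Wasserstein bounds in domain adaptation go back to \citet{redko2017} and \citet{courty2017}, the latter under a probabilistic Lipschitz condition similar to \eqref{eq:cross}. Bounding the gap by a joint Wasserstein distance with a fixed label metric is standard \citep[see][]{andeol2023}, and we claim no novelty for Lemma~\ref{lem:gap}. Our theorems compare that distance with $\WC$, whose label cost depends on the data. \citet{mehra2024} bound transfer loss after a label transformation, with a conditional entropy term. \citet{elhamri2022} match classes by the row maxima of a plan, as we do in Corollary~\ref{cor:rename}. They also compare transport between mixtures with transport between their components, by the argument behind our inequality $A\le B$.

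Programs over subsets of classes such as \eqref{eq:Lambda} appear in the generalized barycenter formulation of adversarial classification of \citet{trillos2023}. Ours treats each class as a single point of Wasserstein space, and Proposition~\ref{prop:oracle} is a weak duality argument of their type. \citet{chuang2021} observed that a Lipschitz classifier with a margin forces the classes apart in Wasserstein distance.

\section{Discussion and Outlook}

The validation set alone determines for which label weights the class-wise distance certifies validation performance, and with which constants. Three questions remain open. \textbf{(1)} For $V\ge3$ and $c\eps<\lambda^*$, we determine $K^*$ only up to the factor $2-2/V$, and we do not claim that $\Lambda$ is the least possible error term. \textbf{(2)} Our constants are optimal over all admissible pairs and over training distributions whose labels may be random. A particular loss or model family may allow a smaller upper constant. \textbf{(3)} We treat the $1$-Wasserstein cost of \eqref{eq:lava}. Optimal constants for squared costs, or for Gaussian approximations of the classes, would need a separate analysis.

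\begin{thebibliography}{99}

\bibitem[Alvarez-Melis and Fusi(2020)]{alvarez2020}
D.~Alvarez-Melis and N.~Fusi. Geometric dataset distances via optimal transport. \emph{NeurIPS}, 2020. arXiv:2002.02923.

\bibitem[And\'eol et~al.(2023)]{andeol2023}
L.~And\'eol, Y.~Kawakami, Y.~Wada, T.~Kanamori, K.-R.~M\"uller, and G.~Montavon. Learning domain invariant representations by joint Wasserstein distance minimization. \emph{Neural Networks}, 167:233--243, 2023.

\bibitem[Chuang et~al.(2021)]{chuang2021}
C.-Y.~Chuang, Y.~Mroueh, K.~Greenewald, A.~Torralba, and S.~Jegelka. Measuring generalization with optimal transport. \emph{NeurIPS}, 2021. arXiv:2106.03314.

\bibitem[Courty et~al.(2017)]{courty2017}
N.~Courty, R.~Flamary, A.~Habrard, and A.~Rakotomamonjy. Joint distribution optimal transportation for domain adaptation. \emph{NeurIPS}, 2017. arXiv:1705.08848.

\bibitem[El~Hamri et~al.(2022)]{elhamri2022}
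M.~El~Hamri, Y.~Bennani, and I.~Falih. Theoretical guarantees for domain adaptation with hierarchical optimal transport. arXiv:2210.13331, 2022.

\bibitem[Garc\'ia~Trillos et~al.(2023)]{trillos2023}
N.~Garc\'ia~Trillos, M.~Jacobs, and J.~Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. \emph{JMLR}, 24, 2023. arXiv:2204.12676.

\bibitem[Just et~al.(2023)]{just2023}
H.~A.~Just, F.~Kang, J.~T.~Wang, Y.~Zeng, M.~Ko, M.~Jin, and R.~Jia. LAVA: Data valuation without pre-specified learning algorithms. \emph{ICLR}, 2023. arXiv:2305.00054.

\bibitem[Kessler et~al.(2025)]{kessler2025}
S.~Kessler, T.~Le, and V.~Nguyen. SAVA: Scalable learning-agnostic data valuation. \emph{ICLR}, 2025. arXiv:2406.01130.

\bibitem[Liu et~al.(2026)]{liu2026}
W.~Liu, W.~Quan, A.~Zuo, E.~Gao, V.~Nguyen, D.~Sejdinovic, H.~Bondell, and M.~Gong. TimeLAVA: Learning-agnostic valuation for time series data. \emph{ICML}, 2026. arXiv:2606.18729.

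\bibitem[Mai et~al.(2026)]{mai2026}
T.-H.~Mai, H.-T.~Lin, and V.~Nguyen. CAVA: Complementary-label-aware data valuation. arXiv:2610.26734, 2026.

\bibitem[Mehra et~al.(2024)]{mehra2024}
A.~Mehra, Y.~Zhang, and J.~Hamm. Understanding the transferability of representations via task-relatedness. \emph{NeurIPS}, 2024. arXiv:2307.00823.

\bibitem[Redko et~al.(2017)]{redko2017}
I.~Redko, A.~Habrard, and M.~Sebban. Theoretical analysis of domain adaptation with optimal transport. \emph{ECML PKDD}, 2017. arXiv:1610.04420.

\bibitem[Villani(2009)]{villani2009}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Zhu et~al.(2025)]{zhu2025}
J.~Zhu, P.~P.~Prashant, A.~Cloninger, and B.~Salimi. KAIROS: Scalable model-agnostic data valuation. arXiv:2506.23799, 2025.

\end{thebibliography}

\appendix
\section{Full Proofs}\label{app}

\subsection{Notation}

For a coupling $\pi$, the mismatched mass is $e(\pi)=\sum_{i\ne j}\gamma_{ij}$. It splits as
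\[
e(\pi)=e_0(\pi)+\alpha(\pi),\qquad e_0(\pi)=1-\sum_i\max_j\gamma_{ij}.
\]
We write $\bar P=\sum_ip_iP_i$ and $\bar Q=\sum_jq_jQ_j$ for the feature marginals, and
\[
S_{ij}=W(Q_i,Q_j),\qquad \rho_i=W(P_i,Q_i),\qquad D=\sum_ip_i\rho_i .
\]
For a signed measure $\xi$ on $\X$ of total mass zero, $\|\xi\|$ is the supremum of $\int\varphi\,d\xi$ over $1$-Lipschitz $\varphi$. It is homogeneous and satisfies the triangle inequality.

\subsection{Standard Facts}

We use two results on complete separable metric spaces \citep[Theorems 4.1 and 5.10]{villani2009}. First, optimal couplings exist for continuous nonnegative costs. Second, the Kantorovich--Rubinstein formula $W(P,Q)=\|P-Q\|$ holds for probability measures with finite first moments. By truncating and adding a constant, the test functions may be taken bounded and nonnegative. The formula implies $a(T,P)\le b(T,P)$.

\begin{lemma}\label{lem:gap}
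We have $G(\mu_t)=\min_\pi[\eps A(\pi)+e(\pi)]$. For every $J\subseteq[V]$, real-valued models already give
\begin{equation}\label{eq:separable}
G(\mu_t)\ge\eps\,W(\bar P,\bar Q)+\sum_{j\in J}(q_j-p_j).
\end{equation}
\end{lemma}

\begin{proof}
Give $\X\times[V]$ the metric $\eps\,\dist(x,x')+\one[y\ne y']$. For an admissible pair, the function $\mL(y,f(x))/k$ is $1$-Lipschitz. Conversely, every nonnegative $1$-Lipschitz $h$ has this form: take $\mathcal O=\{u\in\R_{\ge0}^V:\max u-\min u\le1\}$ with the supremum norm, $f(x)=(h(x,y))_y$ and $\mL(y,u)=ku_y$. The first claim is now the Kantorovich--Rubinstein formula on $\X\times[V]$. For \eqref{eq:separable}, take $\mL(y,u)=k(u+\one[y\in J])$ and $f=\eps\varphi$, and optimize over bounded $1$-Lipschitz $\varphi$ with $\inf\varphi=0$.
\end{proof}

We also use the elementary inequality
\begin{equation}\label{eq:Phi}
\eps u+\lambda w\le\Phi(\lambda)(u+cw)\qquad(0\le u\le w,\ \lambda\ge0).
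\end{equation}
It is affine in $u$ and holds at $u=0$ and $u=w$. If $\lambda\le c\eps$, then $\Phi(\lambda)=(\eps+\lambda)/(1+c)\le\eps$.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}[Level sets]\label{lem:layers}
For every coupling $\pi$ there are numbers $z_{iT}\ge0$, indexed by training classes $i$ and nonempty $T\subseteq[V]$, such that $\sum_i\sum_{T\ni j}z_{iT}=q_j$ for all $j$ and
\begin{equation}\label{eq:layers}
e_0(\pi)=\sum_{i,T}z_{iT}(|T|-1),\qquad B(\pi)=\sum_{i,T}z_{iT}\,b(T,P_i).
\end{equation}
If $\pi$ is an optimal plan, then also
\begin{equation}\label{eq:AleB}
A(\pi)\le\sum_{i,T}z_{iT}\,a(T,P_i)\le B(\pi).
\end{equation}
\end{lemma}

\begin{proof}
Let $z_{iT}$ be the Lebesgue measure of the set of $u>0$ with $\{j:\gamma_{ij}\ge u\}=T$. Then
\[
\sum_{T\ni j}z_{iT}=\gamma_{ij},\qquad \sum_Tz_{iT}=\max_j\gamma_{ij},\qquad\sum_T|T|\,z_{iT}=p_i .
\]
These identities give the constraint on $z$ and \eqref{eq:layers}.

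For each $(i,T)$, take an optimal coupling of $P_i$ and $Q_T$. Attach the label $i$ to the first point. Attach to the second point a label drawn from its conditional law under $|T|^{-1}\sum_{j\in T}Q_j\otimes\delta_j$. Call the resulting law $\pi_{iT}$, and set $\pi'=\sum_{i,T}z_{iT}|T|\,\pi_{iT}$. By the identities above, $\pi'$ couples $\mu_t$ and $\mu_v$ and has the same matrix $\gamma$ as $\pi$. So $B(\pi')=B(\pi)$, and optimality of $\pi$ gives $A(\pi)\le A(\pi')=\sum z_{iT}\,a(T,P_i)$. The last inequality in \eqref{eq:AleB} follows from $a\le b$.
\end{proof}

\begin{lemma}[Extremal training distributions]\label{lem:extremal}
Let $|T|\ge2$ and let $P$ be a probability measure on $\X$. Choose $i\in T$ with the least $q_i$, put $\tau=q_i$, and define
\[
\mu_t=\mu_v-\tau\sum_{j\in T}Q_j\otimes\delta_j+\tau|T|\,P\otimes\delta_i .
\]
Then $\mu_t$ is aligned and, with $a=a(T,P)$ and $b=b(T,P)$,
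\[
\WC=\tau(a+cb),\qquad G(\mu_t)=\tau(|T|-1+\eps a).
\]
\end{lemma}

\begin{proof}
Training class $i$ has mass $\tau|T|$ and distribution $P$. Every other nonempty training class $l$ has distribution $Q_l$. Let $\pi$ leave $\mu_v-\tau\sum_{j\in T}Q_j\otimes\delta_j$ in place, and couple the remaining mass through an optimal coupling of $P$ and $Q_T$, with labels attached as in the previous proof. Then
\[
A(\pi)=\tau a,\qquad B(\pi)=\tau b,\qquad e(\pi)=\tau(|T|-1).
\]
Row $i$ of $\gamma$ equals $\tau$ on $T$ and zero elsewhere. The other rows are supported on the diagonal. Hence $\alpha(\pi)=0$.

Let $\pi'$ be any coupling. Since $\bar P-\bar Q=\tau|T|(P-Q_T)$, we have $A(\pi')\ge W(\bar P,\bar Q)=\tau a$. Since $W(P_l,Q_j)\ge W(P,Q_j)-W(P,P_l)$, we have
\[
B(\pi')\ge\sum_jq_jW(P,Q_j)-\sum_{l\ne i}p_lW(P,Q_l)=\tau b .
\]
So $\pi$ is optimal, $\mu_t$ is aligned, and $\WC=\tau(a+cb)$. The upper bound on $G$ follows from Lemma~\ref{lem:gap} applied to $\pi$. The matching lower bound is \eqref{eq:separable} with $J=[V]\setminus\{i\}$.
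\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Apply Lemma~\ref{lem:layers} to $\pi^*$, and write $A,B,e_0,\alpha$ for the values at $\pi^*$. The vector $z_T=\sum_iz_{iT}$ is feasible in \eqref{eq:Lambda}, and $b(T,P_i)\ge m(T)$. Therefore, for all $\lambda\ge0$,
\begin{equation}\label{eq:e0}
e_0-\lambda B\le\sum_Tz_T\big(|T|-1-\lambda m(T)\big)\le\Lambda(\lambda).
\end{equation}
With $\lambda=c\eps$, Lemma~\ref{lem:gap} gives
\[
G\le\eps A+e_0+\alpha\le\eps(A+cB)+\Lambda(c\eps)+\alpha,
\]
which is \eqref{eq:main-a}.

Singletons have coefficient zero in \eqref{eq:Lambda}, so $\Lambda\ge0$. If $\lambda\ge\lambda^*$, no coefficient is positive and $\Lambda(\lambda)=0$. If $\lambda<\lambda^*$, some $T$ has a positive coefficient. Setting $z_T=\min_{j\in T}q_j$ and completing with singletons shows $\Lambda(\lambda)>0$.

(b) Here $\lambda^*$ is finite, so $s>0$. Since $|T|-1\le\lambda^*b(T,P)$ and $a\le b$, inequality \eqref{eq:Phi} gives $\kappa\le\Phi(\lambda^*)=(\eps+\lambda^*)/(1+c)\le\eps$.

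We claim that, for every nonempty $T$ and every $P$,
\begin{equation}\label{eq:single}
|T|-1+(\eps-\kappa)\,a(T,P)\le\kappa c\,b(T,P).
\end{equation}
For $|T|\ge2$ this is the definition of $\kappa$. For $|T|=1$ we have $a=b$, so it suffices that $\kappa\ge\eps/(1+c)$. This follows by taking $T=\{1,2\}$ and $P=Q_1$ in \eqref{eq:kappa}, where $a=b=S_{12}$.

Because $\eps-\kappa\ge0$, we may combine \eqref{eq:layers}, \eqref{eq:AleB} and \eqref{eq:single}:
\begin{align*}
\eps A+e_0&\le\kappa A+\sum_{i,T}z_{iT}\big[(\eps-\kappa)\,a(T,P_i)+|T|-1\big]\\
&\le\kappa A+\kappa c\sum_{i,T}z_{iT}\,b(T,P_i)=\kappa\,\WC .
\end{align*}
With Lemma~\ref{lem:gap}, this proves \eqref{eq:main-b} and $K^*\le\kappa$. By Lemma~\ref{lem:extremal}, every ratio in the definition of $\kappa$ equals $G/\WC$ for an aligned training distribution. So $K^*\ge\kappa$.

(c) If $c\eps<\lambda^*$, there are $T$ and $P$ with $|T|-1>c\eps\,b(T,P)$. For the distribution of Lemma~\ref{lem:extremal},
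\[
G-\eps\WC=\tau\big(|T|-1-c\eps\,b(T,P)\big)>0 .
\]
For $V=2$ we may take $P=Q_T$, which has $a=0$ and $b=s=m(T)$. The gap is then attained by the function $\one[y\ne i]$, which is the absolute loss of the constant prediction $i$.
\end{proof}

\subsection{Proofs of the Remaining Results of Section 2}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
(a) Take $\X=\R$, the loss $|y-u|$, and $c=\eps=\lambda=k=M=1$. Let $n\ge4$. We give two examples.

First, let both feature distributions be uniform on $\{\pm1,\dots,\pm n\}$, with $f_t=\one[x>0]$ and $f_v=\one[x<0]$. The plan $x_t=x_v$ has cost zero and is the only optimal plan. Under $\widetilde\pi$, the two features are drawn independently from the same half of the set. The event in \eqref{eq:cross} is $x_t=x_v$, so $\delta=1/n$ is allowed. The model $f(x)=\min\{1,\max\{0,x\}\}$ has $R_t=0$ and $R_v=1$. Thus \eqref{eq:lava} would give $1\le2/n$.

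Second, let both feature distributions be uniform on the $2n$ points $2l$ and $2l+1/n$, for $1\le l\le n$. Let $f_t\equiv0$, and let $f_v$ equal $1$ exactly on the points $2l+1/n$. Every coupling has $\gamma_{00}=\gamma_{01}=1/2$, so $\mu_t$ is aligned. Also $s=1/n$ and $\WC=1/(2n)$. The event in \eqref{eq:cross} occurs when $f_v(x_v)=1$ and both points have the same index $l$, so $\delta=1/(2n)$ is allowed. The model $f\equiv0$ has $R_t=0$ and $R_v=1/2$. Thus \eqref{eq:lava} would give $1/2\le3/(2n)$.

Both conclusions are false. We note that \eqref{eq:main-a} holds with equality in both examples, with $(\Lambda,\alpha)=(0,1)$ in the first and $(\Lambda,\alpha)=(\frac12-\frac1{2n},0)$ in the second.

(b) We check that the optimal plan satisfies $e\le\lambda B+\delta$ in each case. If $\delta=0$, then for $i\ne j$ with $\gamma_{ij}>0$ the supports of $P_i$ and $Q_j$ are at distance at least $1/\lambda$. So $W(P_i,Q_j)\ge1/\lambda$, and $e\le\lambda B$. In the second case, letting the parameter in \eqref{eq:cross} decrease to zero gives $e\le\delta$. In the third case, integrate
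\[
\one[y_t\ne y_v]\le\lambda\,\dist(x_t,x_v)+\one\big[\,|y_t-y_v|>\lambda\,\dist(x_t,x_v)\big]
\]
against the modified coupling, under which the mean distance is $B$. Now Lemma~\ref{lem:gap}, \eqref{eq:AleB} and \eqref{eq:Phi} give $G\le\eps A+\lambda B+\delta\le\Phi(\lambda)\WC+\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Let $|T|\ge2$. Summing $W(P,Q_i)+W(P,Q_j)\ge s$ over the pairs in $T$ gives $m(T)\ge|T|s/2$. Hence $\lambda^*\le\theta/s$.

Let $T=\{i,j\}$ be a closest pair. The choices $P=Q_T$ and $P=Q_i$ give $(a,b)=(0,s)$ and $(a,b)=(s,s)$. Hence $m(T)=s$, $\lambda^*\ge1/s$ and $\kappa\ge\Phi(1/s)$. Lemma~\ref{lem:extremal} gives $K^*\ge\kappa$ at every weight.

For an optimal plan with $\alpha=0$, inequalities \eqref{eq:e0}, \eqref{eq:AleB} and \eqref{eq:Phi} give $G\le\eps A+\lambda^*B\le\Phi(\lambda^*)\WC$. Also $\Phi(\lambda^*)\le\Phi(\theta/s)\le\theta\Phi(1/s)$.

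For $V=2$, the objective of \eqref{eq:Lambda} is $z_{\{1,2\}}(1-\lambda s)$, where $0\le z_{\{1,2\}}\le\min(q_1,q_2)$. This gives the formula for $\Lambda$. The value $G-\eps\WC=\Lambda(c\eps)$ is attained by Lemma~\ref{lem:extremal} with $P=Q_{\{1,2\}}$ if $c\eps s\le1$, and by $\mu_t=\mu_v$ otherwise.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Put $u_j=1-\int g_j\,dQ_j$. For all $T$ and $P$,
\[
|T|-\sum_{j\in T}u_j\le\sum_{j\in T}\Big(\int g_j\,dP+\lambda W(P,Q_j)\Big)\le1+\lambda\,b(T,P).
\]
So $|T|-1-\lambda m(T)\le\sum_{j\in T}u_j$. Multiplying by a feasible $z_T$ and summing gives $\Lambda(\lambda)\le\sum_jq_ju_j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rename}]
Under the optimal plan, the event $\sigma(y_t)\ne y_v$ has probability $e_0$. So $R_v-R_t^\sigma\le k(\eps A+e_0)$. The bounds on $\eps A+e_0$ in the proof of Theorem~\ref{thm:main} never use the names or the number of the training classes. They give both inequalities.

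For optimality, choose $T$ and $P$ with $|T|-1+\eps a>K(a+cb)$. Take $I=[V]\cup\{0\}$ and, for small $\tau>0$,
\[
\mu_t=\mu_v-\tau\sum_{j\in T}Q_j\otimes\delta_j+\tau|T|\,P\otimes\delta_0 .
\]
As in Lemma~\ref{lem:extremal}, $W(\bar P,\bar Q)=\tau a$ and $\WC\le\tau(a+cb)$. Let $p^\sigma$ be the class proportions after renaming. By \eqref{eq:separable}, it suffices to find, for each $\sigma$, a set $J$ with $\sum_{j\in J}(q_j-p_j^\sigma)\ge\tau(|T|-1)$.

Suppose the restriction of $\sigma$ to $[V]$ does not push $q$ forward to $q$. Then the total variation distance between $p^\sigma$ and $q$ has a positive limit as $\tau\to0$, so $J$ exists for small $\tau$. Otherwise the restriction is a permutation preserving $q$, since all $q_j>0$. Then $J=\sigma(T)\setminus\{\sigma(0)\}$ works. There are finitely many $\sigma$, so one $\tau$ serves for all. Finally, if $c\eps<\lambda^*$, some $(T,P)$ has $|T|-1>c\eps b$, which means $\kappa>\eps$.
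\end{proof}

\subsection{Proofs of Theorem~\ref{thm:converse} and Corollary~\ref{cor:weight}}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
\textbf{The inequality.} Let $\pi$ be any coupling. Let $\nu_{ij}$ be the law of $x_v$ restricted to the event $\{y_t=i,\,y_v=j\}$. It has mass $\gamma_{ij}$, and $\sum_i\nu_{ij}=q_jQ_j$. Using $\sum_l(\nu_{li}-\gamma_{li}Q_i)=0$, we obtain
\[
p_i(P_i-Q_i)=\Big(p_iP_i-\sum_j\nu_{ij}\Big)+\sum_{j\ne i}(\nu_{ij}-\gamma_{ij}Q_i)-\sum_{l\ne i}(\nu_{li}-\gamma_{li}Q_i).
\]
The restriction of $\pi$ to $\{y_t=i\}$ couples $p_iP_i$ and $\sum_j\nu_{ij}$. So the norms of the first brackets sum to at most $A(\pi)$. For a nonnegative measure $\nu$, the product coupling gives $\|\nu-\nu(\X)Q_i\|\le\int r_i\,d\nu$. Taking norms and summing over $i$ yields
\[
D\le A(\pi)+\sum_{i\ne j}\int(r_i+r_j)\,d\nu_{ij}.
\]
By the triangle inequality,
\begin{equation}\label{eq:Bupper}
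B(\pi)\le D+\sum_{i\ne j}\gamma_{ij}S_{ij}.
\end{equation}
Each $\nu_{ij}$ is concentrated on $\operatorname{supp}Q_j$, so $B(\pi)\le A(\pi)+\Delta\,e(\pi)$. Therefore
\[
\WC\le(1+c)A(\pi)+c\Delta\,e(\pi)\le C^*\big(\eps A(\pi)+e(\pi)\big).
\]
Minimize over $\pi$ and apply Lemma~\ref{lem:gap}.

\textbf{Two estimates for small perturbations.} Assume $s>0$ and put $\bar\rho=\max_i\rho_i$. Since $W(P_i,Q_j)\ge S_{ij}-\rho_i$, every coupling satisfies
\begin{equation}\label{eq:Blower}
B(\pi)\ge D+\sum_{i\ne j}\gamma_{ij}(S_{ij}-2\rho_i)\ge D+\Big(1-\frac{2\bar\rho}{s}\Big)\sum_{i,j}\gamma_{ij}S_{ij}.
\end{equation}
The same inequality $S_{ij}\le W(P_i,Q_j)+\rho_i$ shows that an optimal plan has $s\,e\le B+D\le\WC/c+D$. If $e\le\frac12\min_jq_j$, then $\gamma_{ii}\ge q_i-e\ge e\ge\gamma_{ij}$ for all $j\ne i$. Hence $\mu_t$ is aligned whenever $\WC$ and $D$ are small enough.

In both families below, $D$ and $\bar\rho$ are $O(\tau)$. The coupling that moves only the perturbed mass has $A=O(\tau)$ and $e=O(\tau)$, so \eqref{eq:Bupper} gives $\WC=O(\tau)$. Both families are therefore aligned for small $\tau$, and $2\bar\rho\le s$.

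\textbf{Moving features.} Since $s>0$, the space $\X$ has at least two points, and some $x$ has $r_1(x)>0$. Let $\mu_t=\mu_v+\tau(\delta_x-Q_1)\otimes\delta_1$. Then $D=W(\bar P,\bar Q)=\tau r_1(x)$. Every coupling has $A\ge W(\bar P,\bar Q)$ and, by \eqref{eq:Blower}, $B\ge D$. So $\WC\ge(1+c)\tau r_1(x)$. Lemma~\ref{lem:gap} gives $G\le\eps\tau r_1(x)$. Any valid constant is thus at least $(1+c)/\eps$.

\textbf{Changing labels.} Fix $i\ne j$, $x\in\operatorname{supp}Q_j$ and $\eta>0$. Let $\nu$ be $Q_j$ conditioned on the ball of radius $\eta$ around $x$. For small $\tau$, the measure $\mu_t=\mu_v+\tau\,\nu\otimes(\delta_i-\delta_j)$ is a probability distribution, and Lemma~\ref{lem:gap} gives $G\le\tau$. We have $p_i(P_i-Q_i)=\tau(\nu-Q_i)$ and $p_j(P_j-Q_j)=\tau(Q_j-\nu)$. Hence
\[
D=\tau\big[W(\nu,Q_i)+W(\nu,Q_j)\big]\ge\tau\big[r_i(x)+r_j(x)-2\eta\big].
\]
Every coupling also satisfies
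\[
\sum_{l,l'}\gamma_{ll'}S_{ll'}\ge\sum_{l,l'}\gamma_{ll'}(S_{lj}-S_{l'j})=\sum_l(p_l-q_l)S_{lj}=\tau S_{ij}.
\]
By \eqref{eq:Blower},
\[
\WC\ge c\tau\big[r_i(x)+r_j(x)-2\eta+(1-O(\tau))S_{ij}\big].
\]
Let $\tau\to0$, then $\eta\to0$, and take the supremum over $i,j,x$. Any valid constant is at least $c\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weight}]
By Corollary~\ref{cor:explicit}, $K^*\ge\Phi(1/s)$. Hence, for every $c$,
\[
K^*C^*\ge\max\Big\{\frac{\eps+1/s}{1+c}\cdot\frac{1+c}{\eps},\ \frac1{cs}\cdot c\Delta\Big\}=\Psi .
\]
For $c=1/(\eps s)$ we have $\Phi(1/s)=\eps$ and $\eps C^*=\Psi$. So $K^*C^*\le\theta\eps C^*=\theta\Psi$.
\end{proof}

\end{document}
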